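# Cascade Size Distributions in Nearly Linear Time, Including Their Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk estimates and likelihoods for spreading processes depend on the whole distribution of the cascade size. For the Independent Cascade Model on a tree with $N$ nodes, Burkholz and Quackenbush compute this distribution with $O(N^2)$ operations. We reduce the count to $O(N\log^2N)$ and extend exactness to all networks of bounded treewidth. Our main result holds in finite precision. If seed probabilities are bounded away from 0 and 1, and transmission probabilities away from 1, nearly linear time suffices to obtain every probability with small *relative* error. This covers exponentially small tails and the valleys between modes. When seed probabilities are arbitrary and no transmission is certain, we achieve time $\tilde O(N^{3/2})$. Lowering that exponent, even on paths, would do the same for bounded-difference min-plus convolution.

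## Introduction

The size of a cascade need not concentrate around its mean. A few hubs can create several modes, and the outcomes that matter for risk may be very unlikely. Burkholz and Quackenbush (2021) therefore compute the entire distribution. Their main theorem gives a message passing algorithm, Subtree Distribution Propagation (SDP), which is exact on trees and takes $O(N^2)$ operations. On networks with cycles they use an approximation without an error bound.

We remove the quadratic cost and allow cycles, provided that the treewidth is bounded. Fast Fourier transforms (FFTs) achieve this in exact arithmetic, but in finite precision they lose the small probabilities. Our main algorithm uses no FFT. It deletes most coefficients of the large messages, and we prove that the remaining ones still determine every output accurately.

### The Independent Cascade Model

An Independent Cascade Model (ICM) on a network $G=(V,E)$ with $N$ nodes has seed probabilities $p_v$ and transmission probabilities $w_{uv},w_{vu}$ on each edge. We use its live-edge form (Kempe, Kleinberg, and Tardos 2003). Add a source $o$. Independently, each *seed arc* $(o,v)$ is live with probability $p_v$, and each arc $(u,v)$ is live with probability $w_{uv}$. The final active set $S\subseteq V$ consists of the nodes reachable from $o$ along live arcs. We write
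$$C=|S|,\qquad P(a)=\Pr(C=a).$$

Throughout, $G$ has treewidth at most a fixed $k\ge1$, on which constants may depend. Trees have $k=1$. Every nonempty subgraph of $G$ has a node of degree at most $k$, so any $n$ nodes span at most $kn$ edges. In particular, there are $m\le(2k+1)N$ arcs.

The target accuracy is $\varepsilon=2^{-\ell}$ for an integer $\ell\ge1$. An estimate $\tilde x$ has relative error $\varepsilon$ if $|\tilde x-x|\le\varepsilon x$. Logarithms are binary, $\tilde O$ hides polylogarithmic factors, and time is measured on a RAM with words of logarithmic length.

### Contributions

The table compares our results with SDP. In its last three rows, $\ell$ and the bit length of the parameters are polylogarithmic in $N$. No result restricts the degrees.

| | Networks | Parameters | Output | Cost |
|---|---|---|---|---|
| SDP | trees | any | all $P(a)$, exact | $O(N^2)$ operations |
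| Thm. 1 | treewidth $k$ | any | all $P(a)$, exact | $O(N\log^2N)$ operations |
| Thm. 2 | treewidth $k$ | $\delta\le p_v\le1-\delta$, $w_{uv}\le1-\delta$, fixed $\delta>0$ | all $P(a)$, relative error | $\tilde O(N)$ time |
| Thm. 3 | treewidth $k$ | $w_{uv}<1$ | all $P(a)$, relative error | $\tilde O(N^{3/2})$ time |
| Thm. 3 | treewidth $k$ | any | all tails, relative error | $\tilde O(N^{3/2})$ time |

Theorem 1 combines established tools and sets up our messages. Theorem 2 is the main contribution. Theorem 3 joins a known convolution method to a new inequality between consecutive cascade size probabilities. We also compute conditional activation probabilities and give two obstacles to further improvement.

### Related Literature

SDP improves on an $O(N^2\log N)$ algorithm of Burkholz (2019). Burkholz and Quackenbush report linear scaling in experiments and suggest using a coarser grid, but their proven bound is quadratic. We know of no earlier subquadratic guarantee for the full distribution on all trees.

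The mean and the marginals can be computed with linearly many operations on bounded pathwidth (Nakamura and Nishino 2026) and bounded treewidth (Požar 2026; see also Amarilli, Bourhis, and Senellart 2015). We adopt from this work the use of reachability relations on separators. Like Požar, we use reverse-mode differentiation. Balanced decompositions appear in Bodlaender and Hagerup (1998), and Tarlow et al. (2012) compute count distributions by FFTs along a balanced tree.

Exponential tilting gives fast convolutions with relative accuracy for sequences close to log-concave (Keich 2005; van der Hoeven 2008; Bui 2026). Cascade size distributions can be far from log-concave. For cumulative sums of general sequences, Feng and Jin (2025) give a subquadratic method built on Gawrychowski, Markin, and Weimann (2018) and Chi et al. (2022). Lemma 3 is a version of their result, which we prove in the form we need.

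Two ingredients of Theorem 2 have precedents elsewhere. Random congruences thin out partial solutions in subset sum algorithms (Howgrave-Graham and Joux 2010). Extracting a conditionally independent part of a sum is a standard route to local limit theorems (see Penrose and Peres 2011).

## Motivation: Why relative error?

Consider a star with $n$ leaves. The hub is a seed with probability $1/2$ and each leaf with probability $1/4$. The hub transmits with probability $1/3$, and leaves do not transmit. The number of active leaves is then an equal mixture of $\mathrm{Bin}(n,1/4)$ and $\mathrm{Bin}(n,1/2)$.

Suppose that we observe $3n/8$ active leaves and want the log-likelihood of this model. The required probability is $2^{-\Theta(n)}$, so plain sampling will not find it. An absolute error guarantee needs $\Theta(n)$ bits per coefficient, which makes an FFT quadratic again. Reweighting $P(a)$ by $\lambda^a$ does not help either, since for every $\lambda>0$ one of the two modes remains exponentially larger.

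## Algorithmic approach

We describe the algorithms here and give the proofs in the supplementary material.

### Message passing algorithms

Assign each arc to a node, its *owner*. For $X\subseteq V$, let $\partial X$ be the set of nodes of $V$ that touch both an arc owned in $X$ and an arc owned outside $X$. Put $\partial^+X=\partial X\cup\{o\}$ and $\kappa=12(k+1)$.

**Lemma 1.** *In time $O(N\log^2N)$ we can choose owners and build a binary tree of subsets of $V$, called clusters, with the following properties. Node $v$ owns $(o,v)$ and at most $2k$ other arcs. The root is $V$ and the leaves are singletons. Every non-singleton cluster $X$ is the disjoint union of a first child $Y$ and a second child $Z$, with $|Y|,|Z|\ge|X|/6$. Every cluster has $|\partial X|\le\kappa$.*

The cluster tree has depth $O(\log N)$. Using only live arcs owned in $X$, let $\sigma_X$ be the reflexive reachability relation on $\partial^+X$. For $o\in B\subseteq\partial^+X$, let $T_X(B)$ be the set of nodes of $X$ that these arcs make reachable from $B$. Cluster $X$ sends the $2^{O(k^2)}$ polynomials
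$$M_X^{\sigma,B}(z)=\mathbb E\big[\mathbf 1\{\sigma_X=\sigma\}\,z^{|T_X(B)|}\big].$$
Each has nonnegative coefficients, degree at most $|X|$, and value at most 1 at $z=1$. At a leaf we obtain them by enumeration. The root has the single message $\sum_aP(a)z^a$.

For relations $\sigma'$ on $\partial^+Y$ and $\sigma''$ on $\partial^+Z$, let $\tau$ be the transitive closure of their union, and let $\tau(B)$ be the set it reaches from $B$.

**Lemma 2.** *The messages satisfy*
$$M_X^{\sigma,B}=\sum_{\sigma',\sigma'':\ \tau|_{\partial^+X}=\sigma}M_Y^{\sigma',\,\tau(B)\cap\partial^+Y}\;M_Z^{\sigma'',\,\tau(B)\cap\partial^+Z}.\tag{1}$$
*If each cluster $X$ multiplies the coefficient of $z^i$ in its messages by a number $u_X(i)$ before sending them, the root returns $\mathbb E[z^{C}\prod_Xu_X(|S\cap X|)]$. Both statements also hold when inactive nodes are counted instead.*

### Cluster Distribution Propagation

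Cluster Distribution Propagation (CDP) evaluates (1) by FFT.

**Theorem 1 (CDP).** *For every ICM on a network of treewidth at most $k$, the probabilities $P(0),\dots,P(N)$ can be computed exactly with $O(N\log^2N)$ arithmetic operations over $\mathbb C$.*

### Thinned Cluster Distribution Propagation

**Intuition.** Condition on a cascade size, say $N/3$, however unlikely it is. Many nodes still have no live arc to or from a neighbor, and activations can be exchanged among them. The count in a child of $X$ therefore fluctuates on a scale of at least $\sqrt{|X|}$, and is almost uniform modulo any somewhat smaller number $s$. Keeping one residue class and multiplying it by $s$ should barely change the answer.

**Algorithm.** Let $L=\ell+\lceil\log N\rceil+3$, and let $K$ be a large constant depending on $k$ and $\delta$. A run of thinCDP counts either the active or the inactive nodes, which we call *marked*. It also fixes a power of two $A$ with $1\le A\le N/2$, and sets $\mu_X=|X|A/N$. It evaluates (1) with the following change at every split $X=Y\cup Z$.

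1. Let $s_X\ge1$ be the largest power of two with $KLs_X^2\le\mu_X$, or $s_X=1$ if there is none.
2. Draw an independent uniform residue $r_X$ modulo $s_X$.
3. In the messages of $Y$, keep only the terms $z^i$ with $i\equiv r_X\pmod{s_X}$ and $i\le K(\mu_X+L)$, and multiply them by $s_X$.

The run reports the root coefficients with $A\le a<2A$ and $a\le N/2$. Thus $O(\log N)$ runs cover all sizes except $0$ and $N$. We obtain those two by evaluating (1) at $z=0$, once for each kind of count.

The order of multiplication matters. Starting from the root or a first child $X_0$, follow second children $X_0\supset X_1\supset\dots\supset X_h$ down to a leaf. Write $M_X$ for the vector of messages of $X$. Then (1) reads
$$M_{X_0}=\mathbf T_0\mathbf T_1\cdots\mathbf T_{h-1}M_{X_h},\tag{2}$$
where $\mathbf T_j$ is a matrix of constant size whose entries are sums of thinned messages of the first child of $X_j$. We evaluate (2) **from left to right**, multiplying polynomials term by term.

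**Theorem 2 (thinCDP).** *Fix $k$ and $\delta>0$. Suppose that $G$ has treewidth at most $k$, that $\delta\le p_v\le1-\delta$ for all nodes, and that $0\le w_{uv}\le1-\delta$ for all arcs between nodes. With probability at least $1-\varepsilon$, thinCDP returns all of $P(0),\dots,P(N)$ with relative error $\varepsilon$. It uses $O(NL\log^3N)$ additions and multiplications of nonnegative floating-point numbers with $O(L)$-bit mantissas, where $L=O(\log(N/\varepsilon))$.*

The hypothesis includes the default parameters in the experiments of Burkholz and Quackenbush, where $p_v=0.05$ and $w_{uv}\le0.8$.

### Tail Propagation

**Intuition.** If most nodes cannot be seeds, the fluctuations used above may disappear. We then propagate the tail sums of the messages, which are monotone for all parameters. Subtracting two approximate tails could destroy relative accuracy. We prevent this by bounding $P(a)/P(a-1)$ and reweighting, so that each tail is dominated by its first term.

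**Theorem 3 (tailCDP).** *Let $G$ have treewidth at most $k$, and let all parameters be multiples of $2^{-b}$ in $[0,1]$. All tails $\Pr(C\ge a)$ and $\Pr(C\le a)$ can be computed with relative error $\varepsilon$ in expected time $\tilde O(N^{3/2}(b+\ell))$. If all $w_{uv}<1$, the same holds for all $P(a)$. Randomness affects only the running time, not the error guarantee.*

### Conditional activation probabilities

**Proposition 4.** *For any given event $\{C\in J\}$ of positive probability, all $N$ values $\Pr(v\in S\mid C\in J)$ and the gradient of $\Pr(C\in J)$ in the parameters can be computed exactly with $O(N\log^2N)$ operations. Under the hypotheses of Theorem 2, and within its cost, we obtain for any given $a$ all values $\Pr(v\in S\mid C=a)$ with additive error $\varepsilon$, with probability at least $1-\varepsilon$.*

### Algorithmic complexity

Let $\alpha,\beta$ be sequences indexed by $0,\dots,n$ that start at 0 and have increments in $\{0,1\}$. *Bounded-difference min-plus convolution* asks for all values $\gamma_a=\min_{i+j=a}(\alpha_i+\beta_j)$. The best published exponent that we know for it is $3/2$ (Chi et al. 2022; Jin et al. 2026).

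**Proposition 5.** *(a) Every arithmetic circuit that computes $P(0),\dots,P(N)$ from $(p_v)$ has size $\Omega(N\log N)$, even when all $w_{uv}=0$.*

*(b) Consider paths with one certain seed, no other seeds, and $w_{uv}\in\{1/4,1/2\}$. If all $P(a)$, or all upper tails, can be approximated within a factor 2 in time $O(N^c)$ with $c\ge1$, then bounded-difference min-plus convolution can be solved in time $\tilde O(n^c)$.*

Thus Theorem 1 is optimal up to one logarithmic factor. Part (b) is a reduction, not an unconditional lower bound. It shows that Theorem 2 cannot be extended to arbitrary seed probabilities without a nearly linear algorithm for that convolution problem.

## Discussion

Neither the quadratic cost of SDP nor its restriction to trees is necessary. For bounded parameters, even the rarest cascade sizes can be resolved in nearly linear time.

The results are asymptotic and we report no experiments. The constants in our proofs grow quickly with $k$ and $1/\delta$. We leave open whether Theorem 2 can be made deterministic, and whether the bound of Theorem 3 for individual probabilities extends to arcs with $w_{uv}=1$.

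## Supplementary material

### A. Exact message passing

**Proof of Lemma 1.** A tree decomposition of width $k$ can be found in linear time (Bodlaender 1996). Make it nice, with an empty root bag. When $v$ is forgotten, let it own $(o,v)$ and the arcs between $v$ and the rest of the bag. Every arc gets exactly one owner.

Attach a leaf $v$ at the place where $v$ is forgotten, and let $\mathcal T$ be the binary tree induced by these leaves. Each edge of $\mathcal T$ splits $V$ into two *sides*, whose common boundary lies in a bag. Any set of at least two leaves is split by some edge into parts that each contain at least a third of it.

We split clusters recursively, starting from $\partial V=\emptyset$. Singletons have boundary size at most $k+1$, so let $|X|\ge3$.

Choose a side $U$ containing between a third and two thirds of $\partial X$. Passing to the other side if necessary, we have $|X\cap U|\ge|X|/2$. If $|\partial X|\le1$, take $U=V$ instead. Next choose a side $U'$ containing between a third and two thirds of $X\cap U$. Passing to the other side if necessary, it contains at least half of $\partial X\cap U$.

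The set $U''=U\cap U'$ has $|\partial U''|\le2(k+1)$. It contains between $1/6$ and $2/3$ of $X$, and likewise of $\partial X$ when $|\partial X|\ge2$. Put $Y=X\cap U''$ and $Z=X\setminus U''$.

If $v\in\partial Y\setminus\partial U''$, then all arcs at $v$, including its seed arc, are owned in $U''$. Hence $v\in\partial X\cap U''$. Similarly, $\partial Z\setminus\partial U''\subseteq\partial X\setminus U''$. Both boundaries therefore have size at most $5\kappa/6+2(k+1)=\kappa$.

A split needs only the tree induced by $X\cup\partial X$, which lowest common ancestor queries provide in time $O(|X|\log N)$. Summing over the $O(\log N)$ levels gives the time bound. ∎

**Proof of Lemma 2.** Fix the live arcs. A path using arcs owned in $X$ can switch between owners in $Y$ and in $Z$ only at nodes of $\partial Y\cap\partial Z$. Moreover, a node of $\partial^+Y\cup\partial^+Z$ that touches an arc owned in $Y$ lies in $\partial^+Y$, and likewise for $Z$. So the closure $\tau$ of $\sigma_Y\cup\sigma_Z$ is reachability by arcs owned in $X$, restricted to $\partial^+Y\cup\partial^+Z\supseteq\partial^+X$.

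Take such a path from $B$ to $v\in Y$, and consider its longest final segment owned in $Y$. This segment starts in $\tau(B)\cap\partial^+Y$. The same is true if the segment is empty, because $v$ owns its seed arc. Conversely, every node of $\tau(B)$ is reachable from $B$. Therefore
$$T_X(B)\cap Y=T_Y\big(\tau(B)\cap\partial^+Y\big),$$
and likewise for $Z$. The arcs owned in $Y$ and in $Z$ are independent, so (1) follows.

The same identities show by induction that the reweighted message of $X$ is
$$\mathbb E\Big[\mathbf 1\{\sigma_X=\sigma\}\,z^{|T_X(B)|}\prod_{\text{clusters }X'\subseteq X}u_{X'}\big(|T_X(B)\cap X'|\big)\Big].$$
At the root, $T_V(\{o\})=S$. Replacing $T_X(B)$ by $X\setminus T_X(B)$ gives the version for inactive nodes. ∎

**Proof of Theorem 1.** Equation (1) needs $O(1)$ products of degree at most $|X|$, which cost $O(|X|\log N)$ operations. The clusters at each of the $O(\log N)$ levels are disjoint. ∎

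We record one formula for later use. For a fixed set $S\subseteq V$, let $\pi(S)$ be the probability that it is the final active set. Call $S$ *spanned* if all its nodes are reachable from $o$ by live arcs inside $S\cup\{o\}$, and let $\rho(S)$ be the probability of this event. The final set is $S$ exactly when $S$ is spanned and no live arc leaves $S\cup\{o\}$. Hence
$$\pi(S)=\rho(S)\prod_{v\notin S}\psi_v(S),\qquad \psi_v(S)=(1-p_v)\prod_{u\in S:\,uv\in E}(1-w_{uv}).\tag{3}$$

### B. Proof of Theorem 2

**Cost.** Consider the multiplication by $\mathbf T_j$ in (2), and put $s=s_{X_j}$. Since $\mu_{X_j}<4KLs^2$, each entry of $\mathbf T_j$ has $O(Ls)$ terms. The modulus $s$ divides all earlier moduli in the chain. So the exponents in $\mathbf T_0\cdots\mathbf T_{j-1}$ lie in one residue class modulo $s$, and each entry has $O(|X_0|/s)$ terms.

The multiplication therefore costs $O(|X_0|L)$, and the chain costs $O(|X_0|L\log N)$. Summing over all $X_0$ and all runs gives $O(NL\log^3N)$.

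Round $p_v$, $1-p_v$, $w_{uv}$ and $1-w_{uv}$ at the start. All later operations add or multiply nonnegative numbers, and each term of an output undergoes $N^{O(1)}$ roundings. Mantissas of $O(L)$ bits thus give relative rounding error at most $2^{-L}$. We now analyze the algorithm in exact arithmetic.

**Notation.** Fix a run and an integer $a\le N/2$ with $A\le a<2A$. Let $Q(i)>0$ be the probability that exactly $i$ nodes are marked. Write $\Pr_a$ and $\mathbb E_a$ for the cascade conditioned on having $a$ marked nodes, and $\mathbb E_r$ for the average over the residues. Let $C_X$ be the number of marked nodes in $X$. For each split $X=Y\cup Z$ put
$$\omega_X=s_X\mathbf 1\{C_Y\equiv r_X \bmod s_X\},\qquad \Omega=\prod_X\omega_X.$$
Let $\mathcal O$ be the event that $C_Y>K(\mu_X+L)$ at some split. By Lemma 2, the reported value $\tilde Q(a)$ satisfies
$$\tilde Q(a)/Q(a)=\mathbb E_a[\Omega]-\mathbb E_a[\Omega\mathbf 1_{\mathcal O}].\tag{4}$$
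For every fixed cascade, the $\omega_X$ are independent with mean 1 under $\mathbb E_r$. The positive constants $K_1,K_2,K_3,c,c',d$ below depend on $k$ and $\delta$ only. We choose $K$ last.

**Step 1: Flipping nodes.** Let $U$ be a set of nodes that are all active or all inactive, joined by $e$ edges to the other nodes in that state. We claim that
$$\pi(S\triangle U)\ge\delta^{|U|+2e}\,\pi(S).\tag{5}$$

Suppose first that $U$ is inactive. Making its nodes seeds shows that $\rho(S\cup U)\ge\delta^{|U|}\rho(S)$. The factors in (3) for $v\notin S\cup U$ decrease in total by a factor no smaller than $\delta^e$, and those for $v\in U$ disappear.

Suppose now that $U\subseteq S$. If $S$ is spanned, then $S\setminus U$ is spanned once the at most $e$ neighbors of $U$ in it are made seeds. Hence $\rho(S\setminus U)\ge\delta^e\rho(S)$. The new factors $\psi_v(S\setminus U)$ for $v\in U$ have product at least $\delta^{|U|+e}$, and the other factors do not decrease. This proves (5).

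**Step 2: Marked nodes do not crowd.** Let $1\le i\le N/2$. If $i-1$ nodes are marked, at least $N/4$ unmarked nodes have at most $4k$ unmarked neighbors. Flipping each of them and double counting gives $(N/4)\delta^{1+8k}Q(i-1)\le iQ(i)$. So
$$Q(i-1)\le K_1(i/N)\,Q(i).$$

For $H\subseteq V$ and $1\le j\le a$, consider the event that $H$ contains a set of $j$ marked nodes with at most $\kappa j$ edges to the other marked nodes. Sum over the possible sets and flip each by (5). The event has $\Pr_a$-probability at most
$$\binom{|H|}{j}\delta^{-(1+2\kappa)j}\,\frac{Q(a-j)}{Q(a)}\le\Big(\frac{K_2|H|A}{jN}\Big)^{j},\tag{6}$$
where $K_2\ge1$ is an integer. We use (6) twice.

First, all neighbors of $Y\setminus\partial Y$ lie in $Y\cup\partial Y$. So if $Y\setminus\partial Y$ contains exactly $j$ marked nodes, they have at most $\kappa j$ edges to other marked nodes. For large $K$, the inequality $C_Y>K(\mu_X+L)$ forces $j\ge K(\mu_X+L)/2$. In this range, (6) with $H=Y$ is at most $2^{-j}$. Summing over $j$ and the splits gives
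$$\Pr\nolimits_a(\mathcal O)\le2^{-4L}.\tag{7}$$

Second, put $d=16kK_2$ and call a node *small* if its degree is at most $d$. The set $H$ of other nodes has size at most $2kN/d\le N/8$. The marked nodes span at most $ka$ edges, so (6) applies to any $j=\lceil a/2\rceil$ of them. Consequently,
$$\Pr\nolimits_a(\text{fewer than }A/2\text{ marked nodes are small})\le2^{-A/2}.\tag{8}$$

There are always at least $N/4$ small unmarked nodes. Also, at least half the nodes of any cluster $Y$ with $|Y|\ge4\kappa$ are small, because the degrees in $Y\setminus\partial Y$ sum to at most $2k(|Y|+\kappa)\le4k|Y|$.

**Step 3: Many nodes are isolated.** Call a node *isolated* if no arc between it and another node of $V$ is live. We claim that for each fixed final set $S$ and each set $J$ of small nodes,
$$\Pr\big(\text{fewer than }c|J|\text{ nodes of }J\text{ are isolated}\mid S\big)\le4\cdot2^{-c|J|}.\tag{9}$$

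Choose an independent set $J'\subseteq J$ of size $n\ge|J|/(d+1)$. Let $g_j$ be the probability, given $S$, that exactly $j$ nodes of $J'$ are isolated. Take such an outcome and a non-isolated $v\in J'$. Make all arcs between $v$ and its neighbors dead. Then make every active node among $v$ and its neighbors a seed.

The final set is unchanged. Indeed, a broken live path can restart at the head of its last deleted arc, and still no live arc leaves $S\cup\{o\}$. Exactly $j+1$ nodes of $J'$ are now isolated.

The changes are confined to at most $3d+1$ arcs determined by $v$. Each change multiplies the probability by at least $\delta$. With $K_3=(2/\delta)^{3d+1}$, double counting gives
$$(n-j)\,g_j\le K_3\,(j+1)\,g_{j+1}.$$
Put $x=n/(8K_3)$. Then $g_j\le g_{j+1}/2$ for $j<\lfloor2x\rfloor$, so $\sum_{j<x}g_j\le4\cdot2^{-x}$. This proves (9) with $c=1/(8K_3(d+1))$.

**Step 4: One congruence.** Fix a split $X=Y\cup Z$. Let $\xi$ record the states of all arcs except the seed arcs of isolated nodes. It determines the set $I$ of isolated nodes and the states of all other nodes. Let $\mathcal F_X$ be generated by $\xi$, the states of the nodes outside $X$, and $C_X$. Put
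$$\Delta_X=\mathbb E_a[\omega_X-1\mid\mathcal F_X].$$
We show that for every residue $r_X$,
$$\mathbb E_a|\Delta_X|\le2^{-5L}.\tag{10}$$

This is trivial if $s=s_X$ equals 1. Otherwise $\min(A,|X|)\ge\mu_X\ge KLs^2$. Under $\Pr_a$, the record $\xi$ also determines the number $a'$ of marked isolated nodes. Call $\xi$ *good* if
$$|I\cap Y|\ge\frac{c|Y|}2,\qquad|I\cap Z|\ge\frac{c|Z|}2,\qquad a'\ge\frac{cA}2,\qquad|I|-a'\ge\frac{cN}4.$$
Given $S$, apply (9) to the small nodes of $Y$, of $Z$, of the marked set, and of the unmarked set. Together with (8), this shows that $\xi$ is bad with $\Pr_a$-probability at most $17\cdot2^{-cKL/12}$.

Fix a good $\xi$. The marks on $I$ are independent Bernoulli variables with parameters in $[\delta,1-\delta]$, conditioned to sum to $a'$. Multiplying all their odds by a common factor preserves this conditional law. Choose the factor so that the unconditioned sum has mean $a'$. Call the resulting product law $\nu$ and its parameters $x_v$.

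If a sum of independent Bernoulli variables has an integer mean, that integer is a most likely value (Darroch 1964). The sum therefore equals $a'$ with $\nu$-probability at least $1/(N+1)$, and
$$\Pr\nolimits_a(\,\cdot\mid\xi)\le(N+1)\,\nu(\cdot).\tag{11}$$

Any two odds differ by a factor of at most $\delta^{-2}$. Hence $x_v\ge\delta^2a'/N$ and $1-x_v\ge\delta^2(|I|-a')/N$. Under $\nu$, the counts $C_Y$ and $C_Z$ are thus independent, each with variance at least $c'\mu_X$.

Let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. We have
$$|1-x+xe^{2\pi\mathrm i\theta}|^2=1-4x(1-x)\sin^2(\pi\theta)\le e^{-16x(1-x)\|\theta\|^2}.$$
So $\phi_Y(\theta)=\mathbb E_\nu e^{2\pi\mathrm i\theta C_Y}$ has modulus at most $e^{-8c'\mu_X\|\theta\|^2}$, and so does the analogous $\phi_Z(\theta)$. For each integer $t$, Fourier inversion gives
$$\mathbb E_\nu\big[(\omega_X-1)\mathbf 1\{C_X=t\}\big]=\sum_{j=1}^{s-1}e^{-2\pi\mathrm ijr_X/s}\int_0^1\phi_Y(\theta+j/s)\,\phi_Z(\theta)\,e^{-2\pi\mathrm i\theta t}\,d\theta.$$
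At least one of $\|\theta\|$ and $\|\theta+j/s\|$ is at least $1/(2s)$. The right side therefore has modulus at most $Ne^{-2c'KL}$.

The total number of marks is $\mathcal F_X$-measurable, and $\nu$ is a product law. Thus $\Delta_X=\mathbb E_\nu[\omega_X-1\mid C_X]$ for this $\xi$. Summing over $t$ and using (11) gives
$$\mathbb E_a\big[|\Delta_X|\,\big|\,\xi\big]\le(N+1)^3e^{-2c'KL}.$$
For bad $\xi$ we use $|\Delta_X|\le N$. Since $L\ge\log N$, (10) follows for large $K$.

**Step 5: All congruences.** Order the splits so that ancestors precede descendants, and write
$$\Omega-1=\sum_X(\omega_X-1)\prod_{X'\prec X}\omega_{X'}.$$
If $X'\prec X$, the first child of $X'$ either contains $X$ or is disjoint from it. So for fixed residues, $\omega_{X'}$ is $\mathcal F_X$-measurable. Therefore
$$|\mathbb E_a\Omega-1|\le\sum_X\mathbb E_a\Big[|\Delta_X|\prod_{X'\prec X}\omega_{X'}\Big].$$
Now average over the residues. The variable $\Delta_X$ depends on no residue other than $r_X$, so each earlier factor averages to 1. By (10), $\mathbb E_r|\mathbb E_a\Omega-1|\le N2^{-5L}$.

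Also $\mathbb E_r\mathbb E_a[\Omega\mathbf 1_{\mathcal O}]=\Pr_a(\mathcal O)$. From (4) and (7) we conclude that
$$\mathbb E_r\big|\tilde Q(a)/Q(a)-1\big|\le2^{-3L}.$$
By Markov's inequality, the relative error exceeds $2^{-L}$ with probability at most $2^{-2L}$. A union bound over the at most $N$ reported values completes the proof. ∎

### C. Proof of Theorem 3

The *tail* of a polynomial $f=\sum_if_iz^i$ is $F(i)=\sum_{j\ge i}f_j$, for $i\in\mathbb Z$.

**Lemma 3 (after Feng and Jin 2025).** *Let $f,g$ have degree at most $n$, nonnegative coefficients, and $f(1),g(1)\le1$. Let $R\ge L\ge\log(4n+4)$ be integers. Given the tails $F,G$ with $O(L)$-bit mantissas, we can compute in expected time $\tilde O(n\sqrt{RL})$ a nonnegative, nonincreasing $\tilde H$ such that*
$$(1-2^{-L})H-2^{-R}\le\tilde H\le H,$$
*where $H$ is the tail of $fg$.*

*Proof.* For $0\le a\le2n$ we have $H(a)=\sum_{i=0}^nf_iG(a-i)$. Let $U=\lceil R/L\rceil+1$ and $\alpha_i=\min\{U,\lfloor-\log F(i)/L\rfloor\}$. Define $\beta_j$ likewise from $G$ for $-n\le j\le2n$, and put $\gamma_a=\min_i(\alpha_i+\beta_{a-i})$. All three sequences are nondecreasing. The numbers $x_i=f_i2^{L\alpha_i}$ and $y_j=G(j)2^{L\beta_j}$ lie in $[0,1]$.

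If $\gamma_a\ge U$, then $H(a)\le2^{-R}$ and any nonnegative underestimate will do. Otherwise a minimizing $i$ gives $H(a)\ge F(i)G(a-i)\ge2^{-L(\gamma_a+2)}$. Drop the terms with $\alpha_i+\beta_{a-i}\ge\gamma_a+4$, and round $x_i,y_j$ down with error at most $2^{-4L}$. This loses at most $2(n+1)2^{-2L}H(a)\le2^{-L-1}H(a)$.

It thus suffices to solve the following problem for $\eta=\gamma,\dots,\gamma+3$. Given a nondecreasing integer sequence $\eta$ in $[0,O(U)]$ and $O(L)$-bit weights, compute for every $a$
$$\sum_{i+j=a,\ \alpha_i+\beta_j=\eta_a}x_iy_j.\tag{12}$$
With unit weights, this problem also yields $\gamma$ in $O(\log U)$ rounds. Indeed, if $\gamma'$ is the min-plus convolution of $\lfloor\alpha/2\rfloor$ and $\lfloor\beta/2\rfloor$, then $\gamma_a-2\gamma'_a\in\{0,1,2\}$.

Choose a uniformly random prime $q\in[\sqrt U,2\sqrt U]$. One bivariate polynomial product computes (12) with equality replaced by congruence modulo $q$, in time $\tilde O(nqL)$. We must subtract the pairs for which $\alpha_i+\beta_j-\eta_{i+j}$ is a nonzero multiple of $q$.

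At level $h$, group the pairs $(i,j)$ into *cells* by the triple
$$\big(\lfloor\alpha_i/2^h\rfloor,\ \lfloor\beta_j/2^h\rfloor,\ \lfloor\eta_{i+j}/2^h\rfloor\big).$$
A cell is given by intervals for $i$, $j$ and $i+j$, which binary search finds. By monotonicity, a fixed $i$ or a fixed $j$ occurs in $O(1+U/2^h)$ cells.

The triple confines $\alpha_i+\beta_j-\eta_{i+j}$ to an interval of length less than $3\cdot2^h$. Call the cell *suspect* if this interval contains a nonzero multiple of $q$. There are $\Omega(\sqrt U/\log U)$ candidate primes, and $O(1)$ of them divide any given nonzero integer of size $O(U)$. So a cell is suspect with probability $\tilde O(2^h/\sqrt U)$. Each level with $2^h=O(U)$ therefore has $\tilde O(n\sqrt U)$ nonempty suspect cells in expectation.

Parents of suspect cells are suspect, and a cell has at most eight children. Descending from the single top cell thus finds all suspect cells at level 0. These consist exactly of the unwanted pairs.

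For each such cell, multiply the weights over its range of $i$ by the weights over its range of $j$ using an FFT, and subtract the coefficients in its range of $i+j$. Over all level-0 cells, the ranges of $i$ and $j$ have total length $O(nU)$. The expected cost is therefore $\tilde O(n\sqrt U\,L)=\tilde O(n\sqrt{RL})$.

Finally, round down with relative error $2^{-L-1}$ and take suffix maxima. The result is nonincreasing and remains below $H$. ∎

**Propagating tails.** Apply Lemma 3 to every product in (1), rounding leaves and sums down. By the formula for $H$ and its symmetry, $H$ is monotone in both $F$ and $G$. Moreover, underestimates with relative and absolute errors $(e_1,\theta_1)$ and $(e_2,\theta_2)$ give an underestimate of $H$ with errors $(e_1+e_2,\theta_1+\theta_2)$.

In a sum, relative errors combine by maximum and absolute errors add. Absolute errors therefore grow by a constant factor per level. In expected time $\tilde O(N\sqrt{RL}+Nb)$ we obtain a nonnegative underestimate of the root tail with relative error $O(N)2^{-L}$ and absolute error $N^{O(1)}2^{-R}$.

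Every nonzero probability is at least $2^{-bm}$. Taking $L=\ell+O(\log N)$ and $R=bm+L$ gives all upper tails. Counting inactive nodes gives all lower tails.

For individual probabilities we need the following inequality. Let $n_0$ be the number of nodes with $p_v=1$, so that $P(a)=0$ for $a<n_0$.

**Lemma 4.** *Suppose that all parameters are multiples of $2^{-b}$ and all $w_{uv}<1$. For $n_0<a\le N$,*
$$P(a)\le N2^{D+1}P(a-1),\qquad D=\frac{bm}{a-n_0}+b(k+1)+\log(2N^2).$$

*Proof.* Fix a set $S$ of size $a$. Call $v\in S$ *light* if $\psi_v(S)\ge2^{-D}$, and *heavy* otherwise. At least $a-n_0$ nodes of $S$ have $p_v<1$, and the product of their $\psi_v(S)$ is at least $2^{-bm}$. So a light node exists.

Order the heavy nodes so that each has at most $k$ later heavy neighbors. Let $\mathcal E$ be the following event: for every heavy $h$ and every light $v$, a live arc enters $h$ from $o$, from a light node other than $v$, or from an earlier heavy node.

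For one pair $(h,v)$, this excludes at most $k+1$ of the arcs in $\psi_h(S)$, none of them a seed arc. The pair therefore fails with probability at most $2^{b(k+1)}\psi_h(S)\le1/(2N^2)$. Hence $\Pr(\mathcal E)\ge1/2$. Increasing events in a product space are nonnegatively correlated (Harris 1960), so
$$\Pr(\mathcal E\text{ holds and }S\text{ is spanned})\ge\rho(S)/2.$$

On this event, let $v$ be a light node at maximum distance from $o$ in the live graph on $S\cup\{o\}$. Shortest paths to the other light nodes avoid $v$. By $\mathcal E$ and induction along the order, every heavy node is also reachable without $v$. So $S\setminus\{v\}$ is spanned, and
$$\rho(S)\le2\sum_{v\text{ light}}\rho(S\setminus\{v\}).$$
For light $v$, equation (3) gives $\pi(S\setminus\{v\})\ge2^{-D}\rho(S\setminus\{v\})\prod_{u\notin S}\psi_u(S)$. Thus $\pi(S)\le2^{D+1}\sum_{v\in S}\pi(S\setminus\{v\})$. Summing over $S$ proves the lemma. ∎

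**From tails to probabilities.** For each power of two $A\le N+1$, we treat the sizes $a$ with $A\le a-n_0+1<2A$ together. Lemma 4 gives an integer $\Gamma=O(\log N+bN/A)$ with $P(j)\le2^\Gamma P(j-1)$ for all $j\ge n_0+A$. Put $\lambda=2^{-\Gamma-1}$.

At the leaf $v$, replace $z$ by $\lambda z$ if $p_v<1$, and by $1$ otherwise. The root coefficients become $t_j=\lambda^{j-n_0}P(j)$, and $\sum_{j\ge a}t_j\le2t_a$. Moreover, $t_a$ is either zero or at least
$$t_*=\lambda^{2A}2^{-bm}=2^{-O(N(b+\log N))}.$$

Propagate tails with relative error $\varepsilon/4$ and absolute error $\varepsilon t_*/4$. This needs $L=\ell+O(\log N)$ and $R=O(N(b+\log N)+\ell)$. If $t_a=0$, both relevant tails are computed as zero. Otherwise, since both are underestimates, their difference is within $3\varepsilon t_a/4$ of $t_a$. Rescaling gives $P(a)$. There are $O(\log N)$ values of $A$, each taking expected time $\tilde O(N^{3/2}(b+\ell))$. ∎

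### D. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Replace $z$ by $y_vz$ at each leaf $v$. CDP then gives a circuit for $\mathbb E[\mathbf 1\{C\in J\}\prod_{v\in S}y_v]$. At $y=(1,\dots,1)$, its derivative in $y_v$ is $\Pr(v\in S,\,C\in J)$. All partial derivatives of one circuit output can be computed with constant-factor overhead (Baur and Strassen 1983). This proves the exact statement.

For thinCDP, the sizes $0$ and $N$ are trivial. For any other size, use the run that reports it and the notation of Section B. The same differentiation needs no subtraction and returns
$$Q(a)\,\mathbb E_a\big[\Omega\,\mathbf 1_{\mathcal O^c}\mathbf 1\{v\text{ marked}\}\big]$$
for every $v$.

Repeat Steps 4 and 5 with the state of $v$ added to each $\mathcal F_X$. Under $\nu$, this fixes at most one Bernoulli variable and lowers a variance by at most $1/4$, so the estimates persist for large $K$. The expectation above is thus within $2^{-L}$ of $\Pr_a(v\text{ marked})$, except with probability $2^{-2L}$. Divide the returned values by $\tilde Q(a)$ and take a union bound. ∎

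**Proof of Proposition 5.** (a) Without transmission, $\sum_aP(a)z^a=\sum_je_j(p)(z-1)^j$, where the $e_j$ are the elementary symmetric polynomials. These are therefore fixed linear combinations of the outputs. Computing all of them needs $\Omega(N\log N)$ multiplications and divisions, even if linear combinations are free (Strassen 1973).

(b) Choose an integer $g=O(\log n)$ with $2^g>32(gn+1)$. Define $\alpha'$ on $\{0,\dots,gn\}$ by $\alpha'_{gi}=g\alpha_i$ and linear interpolation, and define $\beta'$ likewise. Their increments lie in $\{0,1\}$, and their min-plus convolution $\gamma'$ is nondecreasing. The map $i\mapsto\alpha'_i+\beta'_{ga-i}$ is linear between multiples of $g$, so $\gamma'_{ga}=g\gamma_a$.

Take a path with two arms of length $gn$ and the seed at its center. Give the $i$th edge of the first arm probability $2^{-1-(\alpha'_i-\alpha'_{i-1})}$ in both directions, and use $\beta'$ on the second arm. Exactly $i$ nodes of the first arm become active with probability between $2^{-i-\alpha'_i-1}$ and $2^{-i-\alpha'_i}$. The arms are independent, so
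$$\tfrac14\,2^{-a-\gamma'_a}\le P(a+1)\le\Pr(C\ge a+1)\le2(gn+1)\,2^{-a-\gamma'_a}.$$
A factor-2 estimate of either probability confines $\gamma'_a$ to an interval of length less than $g$. Since $\gamma'_{ga}$ is a multiple of $g$, this determines every $\gamma_a$. The path has $O(n\log n)$ nodes. ∎

## References

- Amarilli, A.; Bourhis, P.; Senellart, P. 2015. Provenance circuits for trees and treelike instances. *ICALP*.
- Baur, W.; Strassen, V. 1983. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22.
- Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.
- Bodlaender, H. L.; Hagerup, T. 1998. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* 27.
- Bui, H. D. 2026. Faster stable numerical polynomial multiplication. arXiv:2610.00387.
- Burkholz, R. 2019. Efficient message passing for cascade size distributions. *Sci. Rep.* 9. arXiv:1811.06872.
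- Burkholz, R.; Quackenbush, J. 2021. Cascade size distributions: Why they matter and how to compute them efficiently. *AAAI*. arXiv:1909.05416.
- Chi, S.; Duan, R.; Xie, T.; Zhang, T. 2022. Faster min-plus product for monotone instances. *STOC*.
- Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35.
- Feng, W.; Jin, C. 2025. Approximately counting knapsack solutions in subquadratic time. *SODA*. arXiv:2410.22267.
- Gawrychowski, P.; Markin, L.; Weimann, O. 2018. A faster FPTAS for #Knapsack. *ICALP*.
- Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- Howgrave-Graham, N.; Joux, A. 2010. New generic algorithms for hard knapsacks. *EUROCRYPT*.
- Jin, C.; Park, J.; Saha, B.; Xu, Y. 2026. Deterministic monotone min-plus product and convolution. arXiv:2605.07150.
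- Keich, U. 2005. sFFT: A faster accurate computation of the p-value of the entropy score. *J. Comput. Biol.* 12.
- Kempe, D.; Kleinberg, J.; Tardos, É. 2003. Maximizing the spread of influence through a social network. *KDD*.
- Nakamura, K.; Nishino, M. 2026. Linear-time exact computation of influence spread on bounded-pathwidth graphs. arXiv:2604.13526.
- Penrose, M. D.; Peres, Y. 2011. Local central limit theorems in stochastic geometry. *Electron. J. Probab.* 16.
- Požar, M. 2026. Exact greedy influence maximization in linear time on bounded-treewidth graphs. arXiv:2609.19960.
- Strassen, V. 1973. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20.
- Tarlow, D.; Swersky, K.; Zemel, R.; Adams, R.; Frey, B. 2012. Fast exact inference for recursive cardinality models. *UAI*.
- van der Hoeven, J. 2008. Making fast multiplication of polynomials numerically stable. Technical report, Université Paris-Sud.
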